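# A negative momentum variance reduction method beyond the $\delta^{-1}\varepsilon^{-3}$ rate for regularized ReLU networks of fixed depth

Claude

*Autonomous unpublished manuscript*

**Abstract:** For general Lipschitz objectives, the best dimension-free bound for finding a $(\delta,\varepsilon)$-Goldstein stationary point is $O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients. We improve this rate for training ReLU networks on $n=o(\varepsilon^{-2})$ samples. The networks are fully connected, with a trainable bias at every neuron, bounded inputs, a scalar output, a piecewise linear or quadratic loss, and a coercive convex regularizer. We show that averaging over one fixed two-dimensional square of bias perturbations gives every sample loss a Lipschitz Hessian, and that this average can be computed exactly. A mini-batch variance reduced method with negative momentum then reaches $(\delta,\varepsilon)$-stationarity, in expectation, with $O(n\delta^{-1}\varepsilon^{-1}+n^{3/4}\delta^{-1}\varepsilon^{-3/2})$ sample evaluations and exact proximal steps. A deterministic variant needs $O(\delta^{-1}\varepsilon^{-3/2})$ passes over the data. For each fixed depth, the constants are polynomial in the number of neurons and in bounds on the parameters and the losses. They do not depend on the input dimension.

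**Keywords:** variance reduction; negative momentum; ReLU network; ramp loss; Goldstein stationarity; nonsmooth nonconvex optimization

**Mathematics Subject Classification:** 65K05, 90C26, 90C30

## 1. Introduction

We study regularized empirical risk minimization,

$$\min_{x\in\mathbb R^d}P(x)=\frac1n\sum_{i=1}^n f_i(x)+h(x),\tag{1.1}$$

where $h$ is convex and the sample losses $f_i$ are neither convex nor differentiable. Two standard examples are classification with the ramp loss and the training of a ReLU network.

When the $f_i$ have Lipschitz gradients, the finite-sum structure is known to help. Reddi et al. [1] analyzed the stochastic variance reduced gradient (SVRG) estimator of Johnson and Zhang [2] for nonconvex composite problems. Allen-Zhu [3] introduced negative momentum, which pulls the iterate toward the snapshot. Accelerated bounds with a factor $n^{3/4}$ appear in [4, 5]. Cui, He, Cao and Yang [6] recently combined negative momentum, mini-batches and proximal steps in their MNMPSVRG method, and reported good results for the ramp loss with an $\ell_1$ penalty. Their theorem assumes Lipschitz gradients, so it does not cover that model. Their experiment raises a question: can variance reduction and momentum provably help when the loss itself has kinks?

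The usual target for such problems is Goldstein stationarity [7]. Zhang et al. [8] and Davis et al. [9] reach it with $\tilde O(\delta^{-1}\varepsilon^{-3})$ full gradients. Cutkosky, Mehta and Orabona [10] need only $O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients, and prove this optimal for stochastic oracles when $\varepsilon=O(\delta)$. See [11] for further lower bounds. Deterministic black-box methods need a number of queries exponential in $d$ [12, 13]. Deterministic guarantees exist under structural assumptions [14, 15], but they do not improve on the exponent $3$.

Smoothing is a natural route to a faster rate. However, isotropic smoothing costs a factor $\sqrt d$ in the gradient Lipschitz constant [16], and efficient black-box smoothing essentially cannot avoid this factor [17]. Moreover, estimating the smoothed gradient by sampling brings back the noise that variance reduction is meant to remove. We avoid both difficulties by using the architecture. Table 1 compares the resulting bounds.

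**Table 1.** Sample evaluations needed for $(\delta,\varepsilon)$-stationarity. Only the dependence on $n,d,\delta,\varepsilon$ is shown.

| Method | Objective | Evaluations | Randomized |
|---|---|---|---|
| Gradient sampling [8, 9] | Lipschitz | $\tilde O(n\delta^{-1}\varepsilon^{-3})$ | yes |
| Cutting planes [9] | Lipschitz | $\tilde O(nd\,\delta^{-1}\varepsilon^{-2})$ | yes |
| Online-to-nonconvex [10] | Lipschitz | $O(\delta^{-1}\varepsilon^{-3})$ | yes |
| Theorem 4.1 | Assumptions 2.1, 2.2 | $O(n\delta^{-1}\varepsilon^{-1}+n^{3/4}\delta^{-1}\varepsilon^{-3/2})$ | yes |
| Theorem 4.2 | Assumptions 2.1, 2.2 | $O(n\delta^{-1}\varepsilon^{-3/2})$ | no |

Let $D$ be the depth, let $r$ bound the number of neurons and loss breakpoints, and let $R$ bound the parameters and the loss coefficients. Put $A=(rR)^{CD}$, where $C$ is an absolute constant. Under the assumptions of Section 2, our contributions are the following.

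(1). We construct a two-dimensional smoothing measure, common to all samples. Each smoothed loss has an $(A/\delta)$-Lipschitz gradient and an $(A/\delta^2)$-Lipschitz Hessian. Its value and gradient can be computed exactly in $O(d+r^4)$ operations.

(2). We give a method that reaches $(\delta,\varepsilon)$-stationarity of the original objective, in expectation, with
$$O\Big(\frac{\Delta}{\delta\varepsilon}\big(n+n^{3/4}\sqrt{A/\varepsilon}\big)\Big)$$
sample evaluations and exact proximal steps, for any mini-batch size $b\le\lceil\sqrt n\rceil$. Here $\Delta$ bounds $P$ near the initial point. For fixed $r,R,D$ and $n\le\varepsilon^{-2}$, this improves on $\delta^{-1}\varepsilon^{-3}$ by the factor $(n\varepsilon^2)^{3/4}$. We also give a deterministic variant.

(3). The ramp loss model of [6] has no bias to perturb. For that model we construct a different measure in nearly linear time, and obtain the same bound with $A$ logarithmic in $n$.

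Several ingredients come from earlier work. Integrating across a kink in a monotone direction is the principle of preintegration in numerical quadrature [18]. Choosing displacements by a regret bound is due to [10], where a rate with exponent $3/2$ is obtained for deterministic second-order smooth objectives. Our inner loop is a mini-batch form of the variance reduced extragradient method of Alacaoglu and Malitsky [19]. To our knowledge, the smoothing theorems and the resulting bounds are new.

Section 2 states the assumptions, and Section 3 describes the algorithm. Section 4 proves the main results. Section 5 treats the model without biases, and Section 6 concludes.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or higher derivative. The Frobenius norm is $\|\cdot\|_F$, the closed ball is $\mathbb B(x,\rho)$, the derivative along $e$ is $\partial_e$, and $[t]_+=\max\{t,0\}$. Throughout, $\delta,\varepsilon\in(0,1]$, and arithmetic is exact.

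**Assumption 2.1.** *The vector $x=(W_1,c_1,\dots,W_D,c_D)$ lists the weights and biases of a network. For an input $a_i$ with $\|a_i\|\le1$,*
$$q_1=W_1a_i+c_1,\qquad q_l=W_l[q_{l-1}]_++c_l,\qquad f_i(x)=\phi_i(q_D),$$
*where $q_D$ is scalar. Each $\phi_i:\mathbb R\to[0,\infty)$ is continuous and piecewise polynomial of degree at most two. The number of neurons plus the number of breakpoints of any one $\phi_i$ is at most $r$, where $r\ge2$.*

The neurons are the coordinates of $q_1,\dots,q_D$. Input coordinates are not counted. The ramp, hinge, absolute, Huber and squared losses are all allowed.

**Assumption 2.2.** *The function $h:\mathbb R^d\to[0,\infty)$ is convex. The number $\Delta\ge1$ bounds $P$ on $\mathbb B(x^0,\delta)$, where $x^0$ is the initial point. The number $R$ satisfies $\|x\|\le R-2$ whenever $h(x)\le\Delta$. It also bounds the absolute values of the breakpoints and polynomial coefficients of every $\phi_i$.*

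For the ramp loss, one can take $R=2+\Delta/\lambda$ when $h=\lambda\|x\|_1$, and $R=2+\sqrt{2\Delta/\lambda}$ when $h=\frac\lambda2\|x\|^2$.

**Definition 2.1.** [7, 8] *Let $\partial P$ be the Clarke subdifferential, and set*
$$\partial_\delta P(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial P(y),\qquad \mathcal G_\delta(x)=\operatorname{dist}(0,\partial_\delta P(x)).$$
*A point $x$ is $(\delta,\varepsilon)$-stationary if $\mathcal G_\delta(x)\le\varepsilon$.*

The set $\partial_\delta P(x)$ is compact and convex. We use two standard facts.

**Lemma 2.1.** [20, Theorem 2.7.2] *Let $g(x)=\int g_\omega(x)\,d\mu(\omega)$, where $g_\omega(x)$ is measurable in $\omega$ and $g_\omega$ is Lipschitz on a fixed neighborhood of $x$ with an integrable constant. Then every element of $\partial g(x)$ is the integral of a measurable selection from $\partial g_\omega(x)$.*

A *continuous selection* of finitely many maps is a continuous map that agrees with one of them at each point.

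**Lemma 2.2.** *Suppose finitely many $C^1$ functions on an interval have derivatives in $[\lambda_1,\lambda_2]$. Then all difference quotients of a continuous selection lie in $[\lambda_1,\lambda_2]$. Consequently, on an open convex set, a continuous selection of finitely many $M$-Lipschitz $C^1$ maps is $M$-Lipschitz.*

*Proof.* Near any point, the selection uses only functions that agree with it at that point. Hence its Dini derivatives lie in $[\lambda_1,\lambda_2]$, which gives the first claim. For the second, restrict to a segment and apply a linear functional. □

## 3. The description of the algorithm

We first define the smoothing. Number all the neurons $j=1,2,\dots$, and put
$$\kappa_l=r^{-1}(32r^2R)^{l-D}.$$
Let $e,e'\in\mathbb R^d$ vanish on the weights. At the bias of neuron $j$ in layer $l$, give them the entries
$$e_j=\kappa_l,\qquad e'_j=\kappa_l\,j/r.\tag{3.1}$$
Both vectors have norm at most one. Since $\kappa_l$ grows quickly with $l$, the perturbation of a neuron's own bias dominates the perturbations arriving from earlier layers.

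Let $\alpha,\beta$ be independent with density
$$\varphi(\alpha)=\frac3\delta\Big[1-\frac{16\alpha^2}{\delta^2}\Big]_+,$$
and let $\mu$ be the law of $\omega=\alpha e+\beta e'$. This measure has mean zero and is supported in $\mathbb B(0,\delta/2)$. Define
$$F_i(x)=\mathbb E f_i(x+\omega),\quad F=\frac1n\sum_iF_i,\quad \bar h(x)=\mathbb Eh(x+\omega),\quad \bar P=F+\bar h.\tag{3.2}$$

The algorithm runs in stages of $S$ epochs. During an epoch the position $x$ is fixed, and the inner loop searches for a displacement in
$$\mathcal U=\mathbb B(0,\rho),\qquad \rho=\frac{\delta}{2S}.$$
Let $\Pi$ be the projection onto $\mathcal U$. The search uses the average gradient along the displacement,
$$V(u)=\int_0^1\nabla F(x+\tau u)\,d\tau.$$
Given a snapshot displacement $\tilde u$, put $\tilde x=x+\tilde u/2$ and estimate $V(u)$ by
$$\hat V(u)=\nabla F(\tilde x)+\frac1b\sum_{k=1}^b\left[\frac{\nabla F_{i_k}(x+\tau_ku)+\nabla F_{i_k}(x+(1-\tau_k)u)}2-\nabla F_{i_k}(\tilde x)\right].\tag{3.3}$$
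Every call draws fresh, independent, uniform $i_k\in\{1,\dots,n\}$ and $\tau_k\in[0,1]$.

As in [6], we evaluate the estimator at a convex combination $y_t=\theta u_t+(1-\theta)\tilde u$ of the iterate and the snapshot. Here the negative momentum acts on displacements.

The regularizer enters through the convex function
$$\hat h(u)=\int_0^1\frac{\bar h(x+\tau u)-\bar h(x)}{\tau}\,d\tau.$$
A *proximal step* minimizes $\eta\hat h(z)+\frac12\|z-y_t+\eta p_t\|^2$ over $\mathcal U$. It returns the minimizer $z_t$ and a subgradient $\xi_t$ satisfying the optimality condition
$$z_t=\Pi\big(y_t-\eta(p_t+\xi_t)\big),\qquad \xi_t\in\partial\hat h(z_t).\tag{3.4}$$
We assume that this step and the values of $\bar h$ are computed exactly. For $h=\frac\lambda2\|x\|^2$, the step is
$$z_t=\Pi\Big(\frac{y_t-\eta p_t-\eta\lambda x}{1+\eta\lambda/2}\Big),\qquad \xi_t=\lambda(x+z_t/2).$$
For a separable $h$, such as $\lambda\|x\|_1$, it consists of $d$ scalar convex problems coupled by one multiplier.

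**Algorithm 1.**

**Require:** $x^0$, a constant $A$, a mini-batch size $1\le b\le n$, and integers $S,K$. Set $X_0=x^0$ and
$$L=A/\delta,\qquad m=\lceil n/b\rceil,\qquad \theta=1-\frac1m,\qquad \eta=\frac1{3L\sqrt{1+m/b}}.$$

For each stage $k=0,\dots,K-1$:

1. Set $x\leftarrow X_k$ and $u_0\leftarrow\tilde u\leftarrow0$.
2. For each epoch $s=0,\dots,S-1$:
   - Compute $\nabla F(\tilde x)$ at $\tilde x=x+\tilde u/2$.
   - For $t=0,\dots,m-1$:
     - $y_t\leftarrow\theta u_t+(1-\theta)\tilde u$ and $p_t\leftarrow\hat V(y_t)$;
     - compute $(z_t,\xi_t)$ by (3.4), and set $v_t\leftarrow\hat V(z_t)$;
     - $u_{t+1}\leftarrow\Pi\big(y_t-\eta(v_t+\xi_t)\big)$.
   - Choose $t$ uniformly from $\{0,\dots,m-1\}$ and set $x\leftarrow x+z_t$.
   - Set $\tilde u\leftarrow\frac1m\sum_{t=1}^mu_t$ and $u_0\leftarrow u_m$.
3. Set $X_{k+1}\leftarrow x$ if $\bar P(x)\le\bar P(X_k)$. Otherwise set $X_{k+1}\leftarrow X_k$.

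**Ensure:** A point $X_{\rm out}$ chosen uniformly from $X_0,\dots,X_{K-1}$.

A *sample evaluation* is the computation of $F_i$ and $\nabla F_i$ for one index at one point.

## 4. Convergence analysis

We first prove the properties of the smoothing, under Assumptions 2.1 and 2.2. We then analyze one stage of Algorithm 1. The notation $X\lesssim Y$ means $X\le(rR)^{CD}Y$ for some absolute constant $C$.

Fix a sample $i$. Its *switches* $\psi_k(x)$ are the coordinates of $q_1,\dots,q_{D-1}$, together with $q_D-\tau$ for each breakpoint $\tau$ of $\phi_i$. There are at most $r$ switches, and each is attached to a neuron. Write
$$\phi_i(t)=\phi^0(t)+\sum_\tau\mathbf 1\{t>\tau\}\phi^\tau(t),$$
where the polynomials $\phi^0,\phi^\tau$ have degree at most two and coefficients of size at most $2R$.

A *pattern* $\gamma$ assigns $0$ or $1$ to every switch. Replace each ReLU by multiplication by its entry of $\gamma$, and replace each indicator above by its entry of $\gamma$. This produces polynomials $\psi_k^\gamma(x)$ and $f^\gamma(x)$. Call $\gamma$ *compatible* at $x$ if $\gamma_k=1$ whenever $\psi_k(x)>0$ and $\gamma_k=0$ whenever $\psi_k(x)<0$. By induction on the layers, compatibility implies $\psi_k^\gamma(x)=\psi_k(x)$ for all $k$. If no switch vanishes at $x$, then $f_i=f^\gamma$ near $x$ for the unique compatible pattern.

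With the pattern fixed, each neuron is a sum of at most $D+1$ terms. Each term is multilinear in at most $D$ blocks of $x$ and is bounded by the product of their Euclidean norms. On $\{\|x\|<R\}$, the derivatives of the neuron of orders $0$ through $3$ are therefore at most $(D+1)D^3R^D$. Hence, uniformly in $\gamma$,
$$\|\nabla^p\psi_k^\gamma(x)\|+\|\nabla^pf^\gamma(x)\|\lesssim1\qquad(0\le p\le3,\ \|x\|<R).\tag{4.1}$$

**Lemma 4.1.** *For $\|x\|<R$, the function $\alpha\mapsto\psi_k(x+\alpha e)$ is strictly increasing on $\mathbb R$ and has a unique root $\zeta_k(x)$. On this ball:*

*(a) Each $\zeta_k$ is a continuous selection of the functions $\zeta_k^\gamma=-\psi_k^\gamma/\partial_e\psi_k^\gamma$. Their first and second derivatives are $\lesssim1$. In particular, $\zeta_k$ is $M$-Lipschitz for some $M\lesssim1$.*

*(b) If $k,k'$ are attached to neurons $j<j'$, then $\zeta_k-\zeta_{k'}$ increases along $e'$ at rate at least $1/(2r)$.*

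*(c) The roots of two switches attached to the same neuron have a fixed strict order.*

*Proof.* For every pattern, and for neuron $j$ in layer $l$ with value $q^\gamma$, we claim that
$$|\partial_eq^\gamma-\kappa_l|\le\frac{\kappa_l}{16r},\qquad \Big|\partial_{e'}q^\gamma-\frac jr\kappa_l\Big|\le\frac{\kappa_l}{16r}.\tag{4.2}$$
Both left sides vanish in the first layer. If (4.2) holds in layer $l-1$, then the derivative of that whole layer along $e$ or $e'$ has norm at most $2\sqrt r\,\kappa_{l-1}$. Its contribution to one neuron of layer $l$ is at most $2R\sqrt r\,\kappa_{l-1}\le\kappa_l/(16r)$. This proves (4.2).

Each $\psi_k^\gamma$ is affine in the biases, so the derivatives in (4.2) depend only on the weights. Thus $\alpha\mapsto\psi_k(x+\alpha e)$ is a continuous selection of affine functions with slopes at least $\kappa_1/2$. By Lemma 2.2, it increases at least at that rate. Its root is therefore unique and continuous in $x$. Moreover,
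$$\zeta_k(x)=\zeta_k^\gamma(x)\quad\text{if $\gamma$ is compatible at }x+\zeta_k(x)e.\tag{4.3}$$
Since $1/\kappa_1\lesssim1$, part (a) follows from (4.1), the quotient rule and Lemma 2.2.

For a switch attached to neuron $j$, we have $\partial_{e'}\zeta_k^\gamma=-\partial_{e'}\psi_k^\gamma/\partial_e\psi_k^\gamma$. By (4.2),
$$\Big|\partial_{e'}\zeta_k^\gamma+\frac jr\Big|\le\frac{2/(16r)}{1-1/(16r)}\le\frac1{4r}.$$
Lemma 2.2 now gives (b). Finally, two switches on the same neuron correspond to distinct levels of the strictly increasing function $\alpha\mapsto q_D(x+\alpha e)$. This gives (c). □

**Lemma 4.2.** *There is an absolute constant $C$ such that, with $A=(rR)^{CD}$, every $F_i$ is twice differentiable on $\{\|x\|<R-1\}$ and satisfies there*
$$\|\nabla F_i(x)-\nabla F_i(x')\|\le\frac A\delta\|x-x'\|,\qquad \|\nabla^2F_i(x)-\nabla^2F_i(x')\|\le\frac A{\delta^2}\|x-x'\|.$$

*Proof.* We first average along $e$. For $\|x\|<R-1/2$, let
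$$H(x)=\int\nabla f_i(x+\alpha e)\varphi(\alpha)\,d\alpha.$$
The integrand is bounded. It is defined and continuous in $x$ unless $\alpha$ is one of the roots $\zeta_k(x)$. By dominated convergence, $H$ is continuous.

Let $\pi=(k_1,k_2,\dots)$ be any ordering of the switches. Let $\gamma(\ell)$ be the pattern equal to $1$ exactly at $k_1,\dots,k_\ell$. Define
$$\Theta_\ell(x,\alpha_0)=\int_{\alpha_0}^\infty\big(\nabla f^{\gamma(\ell)}-\nabla f^{\gamma(\ell-1)}\big)(x+\alpha e)\,\varphi(\alpha)\,d\alpha,$$
$$H^\pi(x)=\int\nabla f^{\gamma(0)}(x+\alpha e)\varphi(\alpha)\,d\alpha+\sum_\ell\Theta_\ell\big(x,\zeta_{k_\ell}^{\gamma(\ell)}(x)\big).$$
The map $H^\pi$ is defined on the whole ball, whatever the order of the roots at $x$.

The density $\varphi$ is supported in $[-\delta/4,\delta/4]$, is at most $3/\delta$, and is $(24/\delta^2)$-Lipschitz. By (4.1), each $\Theta_\ell$ is $C^1$. Its derivative has norm $\lesssim\delta^{-1}$ and Lipschitz constant $\lesssim\delta^{-2}$. Lemma 4.1(a) and the chain rule give
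$$\|\nabla H^\pi(x)\|\lesssim\delta^{-1},\qquad \|\nabla H^\pi(x)-\nabla H^\pi(x')\|\lesssim\delta^{-2}\|x-x'\|.\tag{4.4}$$

Suppose $\pi$ lists the roots at $x$ in nondecreasing order. Then $\gamma(\ell)$ is compatible at the $\ell$th root and on the interval up to the next root. By (4.3), $H(x)=H^\pi(x)$. Thus $H$ is a continuous selection of the maps $H^\pi$, and its Lipschitz constant is $\lesssim\delta^{-1}$. If the order at $x$ is strict, then $H=H^\pi$ near $x$.

We next average along $e'$. By Lemma 4.1(b) and (c), the roots at $x+\beta e'$ are distinct for all but finitely many $|\beta|\le\delta/4$. Applying dominated convergence to the difference quotients of $f_i$, and then of $H$, gives
$$\nabla F_i(x)=\int H(x+\beta e')\varphi(\beta)\,d\beta,\qquad \nabla^2F_i(x)=\int\nabla H(x+\beta e')\varphi(\beta)\,d\beta.$$
The first formula proves the gradient bound.

For the Hessian bound, fix $x,x'$. Call $\beta\in[-\delta/4,\delta/4]$ *bad* if some pair of switches on different neurons satisfies
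$$|(\zeta_k-\zeta_{k'})(x+\beta e')|\le2M\|x-x'\|.$$
By Lemma 4.1(b), each pair contributes a set of length at most $8rM\|x-x'\|$. The bad set therefore has probability $\lesssim\delta^{-1}\|x-x'\|$ under $\varphi$. On it, the Jacobians $\nabla H(x+\beta e')$ and $\nabla H(x'+\beta e')$ differ by $\lesssim\delta^{-1}$ almost everywhere.

For every other $\beta$, the roots at $x+\beta e'$ and $x'+\beta e'$ have the same strict order. By (4.4), the two Jacobians then differ by $\lesssim\delta^{-2}\|x-x'\|$. Integrating over both sets proves the claim. □

**Lemma 4.3.** *For $\|x\|<R-1$, a sample evaluation takes $O(d+r^4)$ arithmetic operations.*

*Proof.* Consider the square $|\alpha|,|\beta|\le\delta/4$. Switch $k$ is positive at $x+\alpha e+\beta e'$ exactly when $\alpha>\zeta_k(x+\beta e')$. A strict order of the roots gives at most $r+1$ patterns. As $\beta$ increases, each pair changes order at most once, by Lemma 4.1. Every change of order is a sequence of adjacent transpositions of such pairs, and each transposition creates at most one new pattern. Hence at most $1+r+\binom r2\le r^2$ patterns occur on sets of positive area.

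Compute $W_1a_i$ once, in $O(d)$ operations. Then process the switches layer by layer, keeping a partition of the square into convex polygons of positive area. On each polygon the next switch is affine, and we cut along its zero line. Computing this affine function and making the cut take $O(r)$ operations. There are at most $r$ switches and $r^2$ polygons, so the partition costs $O(r^4)$.

On each final polygon, $f_i$ and its partial derivatives are polynomials of degree at most two in $(\alpha,\beta)$. Backpropagation computes them for all parameters other than $W_1$ in $O(r^2)$ operations. Their integrals against $\varphi(\alpha)\varphi(\beta)$ require only the moments of the polygon up to degree six, which cost $O(r)$. Finally, $\nabla_{W_1}F_i=(\nabla_{c_1}F_i)a_i^\top$ costs $O(d)$. □

The next three lemmas concern one stage, started at $X$ and returning $X^+$. They hold for any measure $\mu$ supported in $\mathbb B(0,\delta/2)$ for which $F$ is $C^1$ near $\mathbb B(X,\delta/2)$. We suppress the epoch index. A sum without limits runs over all $Sm$ inner iterations of the stage.

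**Lemma 4.4.** *The vector $g_t=V(z_t)+\xi_t$ satisfies*
$$\langle g_t,z_t\rangle=\bar P(x+z_t)-\bar P(x),\qquad g_t\in\partial_\delta P(X).$$

*Proof.* By Lemma 2.1, $\xi_t=\int_0^1\xi(\tau)\,d\tau$ with $\xi(\tau)\in\partial\bar h(x+\tau z_t)$. Integrating along the segment gives the identity.

Each epoch moves $x$ by at most $\rho$, so the segment lies in $\mathbb B(X,\delta/2)$. At any point $y$ of this ball, Lemma 2.1 gives
$$\nabla F(y)+\partial\bar h(y)=\partial\bar P(y)\subset\partial_{\delta/2}P(y)\subset\partial_\delta P(X).$$
The last set is closed and convex, so it contains the average $g_t$. □

Define
$$Z_t=\theta\|z_t-u_t\|^2+(1-\theta)\|z_t-\tilde u\|^2.$$
Convexity, the identity $1-\theta=1/m$ and the triangle inequality give
$$\|z_t-y_t\|^2\le Z_t,\qquad \|z_t-\tilde u\|^2\le mZ_t,\qquad \|y_t-\tilde u\|^2\le4mZ_t.\tag{4.5}$$

**Lemma 4.5.** *For any $\eta>0$ and any choices of the vectors $p_t,v_t$,*
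$$2\eta\Big(\sum\langle v_t+\xi_t,z_t\rangle+\rho\Big\|\sum(v_t+\xi_t)\Big\|\Big)\le2\rho^2-\sum Z_t+\eta^2\sum\|v_t-p_t\|^2.$$

*Proof.* For $w\in\mathcal U$, the two projections imply
$$2\eta\langle v_t+\xi_t,u_{t+1}-w\rangle\le\|y_t-w\|^2-\|u_{t+1}-w\|^2-\|y_t-u_{t+1}\|^2,$$
$$2\eta\langle p_t+\xi_t,z_t-u_{t+1}\rangle\le\|y_t-u_{t+1}\|^2-\|z_t-u_{t+1}\|^2-\|y_t-z_t\|^2.$$
Add these to Young's inequality
$$2\eta\langle v_t-p_t,z_t-u_{t+1}\rangle\le\eta^2\|v_t-p_t\|^2+\|z_t-u_{t+1}\|^2.$$
Since $\|y-w\|^2-\|y-z_t\|^2$ is affine in $y$, we obtain
$$2\eta\langle v_t+\xi_t,z_t-w\rangle\le\theta\|u_t-w\|^2+\frac1m\|\tilde u-w\|^2-\|u_{t+1}-w\|^2-Z_t+\eta^2\|v_t-p_t\|^2.$$

Let $\mathcal R_s=\theta\|u_0-w\|^2+\|\tilde u-w\|^2$, evaluated at the start of epoch $s$. The next snapshot is the average of $u_1,\dots,u_m$. By convexity, the first three terms on the right sum over the epoch to at most $\mathcal R_s-\mathcal R_{s+1}$. Now sum over the epochs, use $\mathcal R_0\le2\rho^2$ and $\mathcal R_S\ge0$, and maximize over $w\in\mathcal U$. □

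Put
$$\nu=\frac A{32S^2},\qquad \chi=\frac bn+\frac1{\sqrt n}.$$

**Lemma 4.6.** *Suppose that, in every epoch, $V$ is $(L/2)$-Lipschitz on $\mathcal U$. Suppose also that each call to the estimator satisfies, conditionally on the past,*
$$\mathbb E\hat V(u)=V(u),\qquad \mathbb E\|\hat V(u)-V(u)\|^2\le\frac1b\Big(\frac{L^2}2\|u-\tilde u\|^2+2\nu^2\Big).\tag{4.6}$$
*Then, with the expectation conditional on $X$,*
$$\mathcal G_\delta(X)\le\frac2\delta\big(\bar P(X)-\mathbb E\bar P(X^+)\big)+\frac{3A\chi}{S^2}.$$

*Proof.* Let $\sigma_t=v_t-V(z_t)$ and $\sigma'_t=p_t-V(y_t)$. The vectors $\sigma_t$ are martingale differences, and $z_t,\xi_t,p_t$ are determined before $\sigma_t$ is drawn. We have
$$v_t-p_t=\sigma_t+\big(V(z_t)-V(y_t)-\sigma'_t\big).$$
By (4.5) and (4.6),
$$\begin{aligned}\mathbb E\|v_t-p_t\|^2+\mathbb E\|\sigma_t\|^2&\le2\mathbb E\|\sigma_t\|^2+2\mathbb E\|\sigma'_t\|^2+\frac{L^2}2\mathbb EZ_t\\&\le L^2\Big(\frac12+\frac{5m}b\Big)\mathbb EZ_t+\frac{8\nu^2}b\\&\le\eta^{-2}\mathbb EZ_t+\frac{8\nu^2}b.\end{aligned}\tag{4.7}$$

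Substitute $v_t+\xi_t=g_t+\sigma_t$ in Lemma 4.5 and take expectations. The terms $\langle\sigma_t,z_t\rangle$ have mean zero, and
$$2\eta\rho\,\mathbb E\Big\|\sum\sigma_t\Big\|\le\rho^2+\eta^2\sum\mathbb E\|\sigma_t\|^2.$$
Together with (4.7), this yields
$$2\eta\,\mathbb E\Big[\sum\langle g_t,z_t\rangle+\rho\Big\|\sum g_t\Big\|\Big]\le3\rho^2+\frac{8\eta^2Sm\nu^2}b.$$

By Lemma 4.4, $\|\sum g_t\|\ge Sm\,\mathcal G_\delta(X)$. The same lemma, the uniform choice of the displacement and the acceptance test give
$$\mathbb E\sum\langle g_t,z_t\rangle\ge m\big(\mathbb E\bar P(X^+)-\bar P(X)\big).$$
Dividing by $2\eta mS\rho$, we obtain
$$\mathcal G_\delta(X)\le\frac2\delta\big(\bar P(X)-\mathbb E\bar P(X^+)\big)+\frac{3\rho}{2\eta mS}+\frac{4\eta\nu^2}{b\rho}.$$
Since $mb\ge n$, we have $1/(\eta m)\le3L\chi$ and $\eta/b\le1/(3L\sqrt n)$. The last two terms are thus at most
$$\frac{9A\chi}{4S^2}+\frac A{384\sqrt n\,S^3}\le\frac{3A\chi}{S^2}.\qquad\square$$

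**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $A=(rR)^{CD}$ be the constant of Lemma 4.2. Run Algorithm 1 with*
$$K=\Big\lceil\frac{4\Delta}{\delta\varepsilon}\Big\rceil,\qquad S=\Big\lceil\sqrt{6A\chi/\varepsilon}\,\Big\rceil.\tag{4.8}$$
*Then $\mathbb E\,\mathcal G_\delta(X_{\rm out})\le\varepsilon$. The number of sample evaluations and exact proximal steps is*
$$O\Big(\frac\Delta{\delta\varepsilon}\Big(n+\big(n^{3/4}+\sqrt{nb}\big)\sqrt{A/\varepsilon}\Big)\Big).\tag{4.9}$$
*Each sample evaluation takes $O(d+r^4)$ operations.*

*Proof.* Jensen's inequality, $F\ge0$ and the acceptance test give
$$h(X_k)\le\bar P(X_k)\le\bar P(x^0)\le\Delta.$$
Hence $\|X_k\|\le R-2$, and Lemmas 4.2 and 4.3 apply throughout every stage. In particular, $V$ is $(L/2)$-Lipschitz.

The estimator (3.3) is unbiased. Its two evaluation points are symmetric about $x+u/2$ and lie within $\rho/2$ of it. The Hessian bound gives
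$$\Big\|\frac{\nabla F_i(x+\tau u)+\nabla F_i(x+(1-\tau)u)}2-\nabla F_i(x+u/2)\Big\|\le\frac{A\rho^2}{8\delta^2}=\nu.\tag{4.10}$$
Each summand in (3.3) therefore has norm at most $\frac L2\|u-\tilde u\|+\nu$. Independence gives (4.6).

Average Lemma 4.6 over the stages. Since $\bar P\ge0$,
$$\mathbb E\,\mathcal G_\delta(X_{\rm out})\le\frac{2\Delta}{\delta K}+\frac{3A\chi}{S^2}\le\varepsilon.$$
An epoch uses $n+6mb\le13n$ sample evaluations and $m\le n$ proximal steps. An acceptance test uses $2n$ evaluations. The total is $O(KSn)$, and $n\sqrt\chi\le n^{3/4}+\sqrt{nb}$ gives (4.9). □

For $b\le\lceil\sqrt n\rceil$, the term $\sqrt{nb}$ is $O(n^{3/4})$. The batch size $\lceil\sqrt n\rceil$ used in the classification experiments of [6] therefore costs only a constant factor.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, a deterministic algorithm finds a $(\delta,\varepsilon)$-stationary point of $P$ using*
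$$O\big(n\Delta\sqrt A\,\delta^{-1}\varepsilon^{-3/2}\big)$$
*sample evaluations and exact proximal steps, where $A=(rR)^{CD}$.*

*Proof.* In Algorithm 1, take $m=1$, $\theta=0$, $\eta=1/L$ and $S=\lceil\sqrt{2A/\varepsilon}\rceil$. Replace $\hat V(u)$ by $\nabla F(x+u/2)$. The iterates stay bounded as in Theorem 4.1.

Now $\eta^2\|v_t-p_t\|^2\le Z_t/4$. Averaging (4.10) over $i$ and $\tau$ gives $\|v_t-V(z_t)\|\le\nu$. Lemma 4.5 therefore yields
$$\sum\langle g_t,z_t\rangle+\rho\Big\|\sum g_t\Big\|\le L\rho^2+2S\rho\nu.$$
Divide by $S\rho$ and apply Lemma 4.4 to get
$$\mathcal G_\delta(X_k)\le\frac2\delta\big(\bar P(X_k)-\bar P(X_{k+1})\big)+\frac A{S^2}.$$
Return $X_k$ at the first stage that decreases $\bar P$ by at most $\delta\varepsilon/4$. This point is $(\delta,\varepsilon)$-stationary. Such a stage occurs among the first $\lceil4\Delta/(\delta\varepsilon)\rceil$, and each stage costs $O(nS)$. □

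These theorems are consistent with the black-box lower bounds cited in Section 1, because the algorithm uses the layers and biases of the network explicitly.

## 5. Ramp loss with $\ell_1$ regularization

Model 2 of [6] has labels $b_i\in\{-1,1\}$ and objective
$$P(x)=\frac1n\sum_{i=1}^n\big[1-\max\{0,\min\{1,b_i\langle a_i,x\rangle\}\}\big]+\lambda\|x\|_1.$$
With an intercept, this is the case $D=1$ of Assumption 2.1. Without one, we must build the smoothing measure from the data. Data-dependent smoothing of convex linear models was studied in [21]. The randomized trace-power potential below resembles those used in robust estimation [22].

Assume $0<\|a_i\|\le1$. We construct matrices $B_1,\dots,B_Q\in\mathbb R^{d\times4}$. Let $N_0$ have columns $a_i/(\sqrt n\|a_i\|)$. For $q\ge1$, let $N_q$ have columns
$$a_i\Big(n\sum_{k\le q}\|B_k^\top a_i\|^2\Big)^{-1/2},$$
and put $M_q=N_qN_q^\top$.

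Set $C_0=N_0$. For $q\ge1$, let $C_q=N_qN_q^\top N_q\cdots$ have $q$ alternating factors, so that $C_qC_q^\top=M_q^q$. With a fresh standard Gaussian matrix $G$ of four columns, define
$$B_{q+1}=C_qG/\|C_qG\|_F.$$
Each $a_i$ lies in the range of $C_q$, so all denominators are almost surely nonzero. The construction uses $O(Q^2)$ matrix-vector products with the data.

**Lemma 5.1.** *With probability at least $1-n2^{-Q}$, we have $\|M_Q\|\le4$.*

*Proof.* Fix a matrix $C$ and a vector $a$ with $C^\top a\ne0$. Put $u=C^\top a/\|C^\top a\|$ and $g=G^\top u$. The vector $g$ is standard Gaussian in $\mathbb R^4$ and is independent of $(I-uu^\top)G$. Hence
$$\mathbb E\big[\|CG\|_F^2\mid g\big]=\|Cu\|^2\|g\|^2+4\big(\|C\|_F^2-\|Cu\|^2\big).$$
Since $\mathbb E\|g\|^{-2}=1/2$, the matrix $B'=CG/\|CG\|_F$ satisfies
$$\mathbb E\frac{\|C^\top a\|^2}{\|B'^\top a\|^2}=\mathbb E\frac{\|CG\|_F^2}{\|g\|^2}\le2\|C\|_F^2.\tag{5.1}$$
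We have $\|C_0\|_F=1$ and $\|C_0^\top a_i\|^2\ge\|a_i\|^2/n$. Thus (5.1) gives $\mathbb E\operatorname{tr}M_1\le2n$.

If $0\preceq X\preceq Y$ and $q\ge1$, then $\operatorname{tr}X^{q+1}\le\operatorname{tr}(XY^q)$. Indeed, for a unit eigenvector $v$ of $X$ with eigenvalue $\lambda$, Jensen's inequality gives $v^\top Y^qv\ge(v^\top Yv)^q\ge\lambda^q$. Since $M_{q+1}\preceq M_q$,
$$\operatorname{tr}M_{q+1}^{q+1}\le\operatorname{tr}(M_{q+1}M_q^q)\le\frac1n\sum_i\frac{\|C_q^\top a_i\|^2}{\|B_{q+1}^\top a_i\|^2}.$$
By (5.1), the right side has conditional expectation at most $2\operatorname{tr}M_q^q$. Hence $\mathbb E\operatorname{tr}M_Q^Q\le2^Qn$, and Markov's inequality finishes the proof. □

**Theorem 5.1.** *Let $f_i(x)=\phi_i(\langle a_i,x\rangle)$ with $0<\|a_i\|\le1$. Suppose each $\phi_i\ge0$ is $1$-Lipschitz and piecewise linear with $O(1)$ pieces. Let $h:\mathbb R^d\to[0,\infty)$ be convex, and let $\Delta\ge1$ bound $P$ on $\mathbb B(x^0,\delta)$. For $p\in(0,1)$, put $Q=\lceil\log_2(n/p)\rceil$.*

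*There is a preprocessing step, costing $O(ndQ^2)$ operations, that succeeds with probability at least $1-p$. Given success, a version of Algorithm 1 with any $b\le\lceil\sqrt n\rceil$ achieves $\mathbb E\,\mathcal G_\delta(X_{\rm out})\le\varepsilon$ using*
$$O\Big(\frac\Delta{\delta\varepsilon}\big(n+n^{3/4}\sqrt{Q/\varepsilon}\big)\Big)$$
*sample evaluations and exact proximal steps. Each sample evaluation takes $O(d+Q)$ operations.*

*Proof.* Work on the event of Lemma 5.1. Let $B=[B_1,\dots,B_Q,0]$ have $4Q+1$ columns, so that $\|B\|\le\|B\|_F=\sqrt Q$. Take $\mu$ to be the law of $\delta Bw/(2\sqrt Q)$, with $w$ uniform in the unit ball of $\mathbb R^{4Q+1}$. This measure is supported in $\mathbb B(0,\delta/2)$.

A coordinate $T$ of $w$ has density proportional to $(1-t^2)^{2Q}$ on $[-1,1]$. The normalizing integral is at least $\int[1-2Qt^2]_+dt=4/(3\sqrt{2Q})$. The density is unimodal, so its total variation is at most $3\sqrt Q$. By rotational invariance,
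$$F_i(x)=\Phi_i(\langle a_i,x\rangle),\qquad \Phi_i(t)=\mathbb E\phi_i(t+s_iT),\qquad s_i=\frac{\delta\|B^\top a_i\|}{2\sqrt Q}.$$
The function $\Phi_i$ is an affine function plus $O(1)$ scaled translates of one piecewise polynomial of degree $4Q+2$. It can therefore be evaluated in $O(Q)$ operations. It satisfies
$$|\Phi_i''|\le\frac{3\sqrt Q}{s_i}=\frac{6Q}{\delta\|B^\top a_i\|}.$$

For this model, the average gradient along a segment is explicit:
$$V_i(u)=\int_0^1\nabla F_i(x+\tau u)\,d\tau=\frac{F_i(x+u)-F_i(x)}{\langle a_i,u\rangle}\,a_i,$$
with value $\nabla F_i(x)$ when $\langle a_i,u\rangle=0$. Put $A=12Q$ and $L=A/\delta$. Lemma 5.1 gives
$$\frac1n\sum_i\|V_i(u)-V_i(u')\|^2\le\frac{9Q^2}{\delta^2}(u-u')^\top M_Q(u-u')\le\frac{L^2}4\|u-u'\|^2.$$

Compute $V(\tilde u)$ once per epoch, and replace (3.3) by
$$\hat V(u)=V(\tilde u)+\frac1b\sum_{k=1}^b\big(V_{i_k}(u)-V_{i_k}(\tilde u)\big).$$
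Then $V$ is $(L/2)$-Lipschitz and (4.6) holds. Choose $K,S$ by (4.8). Averaging Lemma 4.6 over the stages and counting evaluations, as in Theorem 4.1, proves the result. □

## 6. Conclusions

For the regularized ReLU networks of Section 2, two directions in bias space are enough to give every sample loss a Lipschitz Hessian. The smoothed losses can be evaluated exactly, so variance reduction and negative momentum apply to them. This lowers the exponent of $1/\varepsilon$ from $3$ to $3/2$, and the guarantee concerns the original nonsmooth objective. For the ramp loss model without an intercept, the same rate holds up to logarithmic factors.

The gain over the stochastic black-box rate requires $n=o(\varepsilon^{-2})$. The network constant $(rR)^{CD}$ is large, and we make no claim about practical speed. We have not proved a matching lower bound. Reducing the dependence on width and depth, and treating shared biases as in convolutional networks, remain open.
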